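\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{cex}[thm]{Counterexample}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\AST}{\mathtt{AST}}
\newcommand{\PAST}{\mathtt{PAST}}
\newcommand{\SAST}{\mathtt{SAST}}
\newcommand{\PSN}{\mathtt{PSN}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\edh}{\operatorname{edh}}
\newcommand{\erc}{\operatorname{erc}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\com}{\mathsf{com}}

\title{From Innermost to Full Almost-Sure Termination:\\
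Non-Determinism, Duplication, and Control Slices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Kassing and Giesl proved that innermost and full almost-sure termination coincide for probabilistic term rewrite systems that are non-overlapping, left-linear, and right-linear. We prove this equivalence, on all start terms, for a strictly larger syntactic class, whose members may violate all three requirements at once and need not be confluent or overlay systems. Our conditions restrict only the rules and arguments that control recursion, and they prevent the copying of recursive calls. For finite systems they can be checked in polynomial time, and none of them can be omitted. For positive and strong almost-sure termination, the equivalence fails in this class. For these two notions and for expected runtime complexity, we instead generalize the theorem to a class of right-linear systems with non-determinism, on a set of start terms that contains all basic terms.
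\end{abstract}

\section{Introduction}

Probabilistic term rewrite systems (PTRSs) \cite{BG05,ADY20} model programs that combine random and non-deterministic choices. Such a system is \emph{almost-surely terminating} ($\AST$) if it terminates with probability~$1$, no matter how the non-determinism is resolved. \emph{Positive} almost-sure termination ($\PAST$) asks for a finite expected number of steps, and \emph{strong} almost-sure termination ($\SAST$) asks for a bound on this expectation that depends only on the start term.

The available proof techniques are strongest for innermost rewriting \cite{KG23,KG25b}. So one would like to know when a result on innermost rewriting carries over to \emph{full} rewriting, where every redex may be contracted. Without probabilities, this is the case for locally confluent overlay systems \cite{Gra95} and for right-linear overlay systems (see \cite{SOS03,Nis26}). For PTRSs, the main theorem of Kassing and Giesl \cite[Thm.~4.2]{KG25}, which extends their work with Frohn \cite{KFG24}, gives the equivalence for $\AST$, $\PAST$, and $\SAST$ if the system is non-overlapping, left-linear, and right-linear.

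These hypotheses apply to every rule. One non-deterministic choice between rules, one equality test, or the usual rules for multiplication already make the theorem inapplicable. On the other hand, the counterexamples in \cite{KG25} show that none of the three hypotheses can just be deleted.

We show that for $\AST$, restrictions are needed only where recursion is concerned. For each group of mutually recursive symbols we extract a \emph{control slice}. It consists of the recursive calls, the arguments that can influence them, and the rules that evaluate these arguments. Apart from a condition against copying recursive calls, all our requirements are imposed on the slices. Even a slice may be overlapping or non-left-linear.

\subsection*{Structure}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:adm} compares the two strategies on terms with restricted nesting. Section~\ref{sec:main} applies this comparison to control slices and obtains the main theorem. Section~\ref{sec:limits} shows the limits of both results. Related work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes. The three technical lemmas are proved in full in App.~\ref{app}.

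\subsection*{Contributions of the Paper}

\begin{itemize}
\item Innermost and full $\AST$ coincide on all terms for \emph{recursion-admissible} PTRSs (Thm.~\ref{thm:main}). This class strictly contains the non-overlapping linear PTRSs. For instance, it contains every right-linear PTRS without nested defined symbols in right-hand sides, whatever its left-hand sides are (Cor.~\ref{cor:classes}). It also contains duplicating systems (Ex.~\ref{ex:run}).
\item For \emph{$I$-admissible} PTRSs, the two strategies agree on $\AST$, $\PAST$, $\SAST$, and the expected derivation height of every term in which only symbols from $I$ and constructors occur below defined symbols (Thm.~\ref{thm:adm}). When $I$ contains all defined symbols, this includes \cite[Thm.~4.2]{KG25}.
\item Each of the five conditions of the main theorem is needed (Thm.~\ref{thm:needed}), and the main theorem does not extend to $\PAST$ or $\SAST$ (Thm.~\ref{thm:nopast}).
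\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Probabilistic Term Rewriting}

We use the setting of \cite{KG25} and the standard notation for terms, positions, and substitutions. A \emph{PTRS} $\PP$ over a signature $\Sigma$ is a countable set of rules $\ell\to\{p_1:r_1,\dots,p_k:r_k\}$. Here $\ell$ is not a variable, all variables of the \emph{right-hand sides} $r_j$ occur in $\ell$, and the $p_j>0$ sum to $1$. We call the rule \emph{probabilistic} if $k\ge2$, and write $\ell\to r_1$ if $k=1$. If $t|_\pi=\ell\sigma$, then $t$ rewrites to $\{p_1:t[r_1\sigma]_\pi,\dots,p_k:t[r_k\sigma]_\pi\}$, and the terms $t[r_j\sigma]_\pi$ are \emph{reducts} of $t$. The step is \emph{innermost} if all proper subterms of $\ell\sigma$ are normal forms. The strategy $\ff$ allows all steps and the strategy $\ii$ allows only innermost steps.

The roots of left-hand sides form the set $\Sigma_D$ of \emph{defined symbols}, and $\Sigma_C=\Sigma\setminus\Sigma_D$ is the set of \emph{constructors}. A term is \emph{basic} if its root is defined and no defined symbol occurs below the root. For $I\subseteq\Sigma_D$, an \emph{$I$-rule} is a rule whose left-hand side has its root in $I$, and $\PP_I$ is the set of $I$-rules. The set $I$ is \emph{closed} if it contains all defined symbols in right-hand sides of $I$-rules.

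A rule with left-hand side $\ell'$ \emph{overlaps} a rule with left-hand side $\ell$ at a non-variable position $\pi$ of $\ell$ if $\ell|_\pi$ and $\ell'$ unify after renaming them apart. For $\pi=\varepsilon$, the two rules must be different. In an \emph{overlay system}, all overlaps are at the root. A PTRS is \emph{left-linear} (\emph{right-linear}) if no left-hand side (right-hand side) contains a variable twice, and \emph{linear} if it is both.

\subsection{Probabilistic Notions of Termination}

A \emph{rewrite sequence tree} (RST) from $t$ is a possibly infinite tree whose nodes $v$ carry labels $(p_v:t_v)$. The root has the label $(1:t)$. If $v$ is an inner node with children $v_1,\dots,v_k$, then $t_v$ rewrites to $\{p_{v_1}/p_v:t_{v_1},\dots,p_{v_k}/p_v:t_{v_k}\}$. Leaves need not be normal forms. For $s\in\{\ff,\ii\}$, an $s$-RST uses only steps allowed by $s$. We tacitly rescale the probabilities when we extract or insert subtrees.

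The \emph{random path} of an RST $\T$ starts at the root and moves from an inner node $v$ to its child $v'$ with probability $p_{v'}/p_v$. Let $\len(\T)\in\mathbb N\cup\{\infty\}$ be its number of steps. Thus, $\Pr(\len(\T)\ge n)$ is the sum of the $p_v$ over all nodes of depth $n$. A term $t$ is
\begin{itemize}
\item $\AST_s$ if $\Pr(\len(\T)=\infty)=0$ for all $s$-RSTs $\T$ from $t$,
\item $\PAST_s$ if $\mathbb E(\len(\T))<\infty$ for all $s$-RSTs $\T$ from $t$,
\item $\SAST_s$ if the supremum $\edh_s(t)$ of these expectations, the \emph{expected derivation height}, is finite.
\end{itemize}
A PTRS has one of these properties if all terms have it. These are the characterizations via RSTs from \cite[App.~A.1]{KG25}. We let $\PSN$ stand for any of $\AST$, $\PAST$, and $\SAST$. The \emph{expected runtime complexity} $\erc_s(n)$ is the supremum of $\edh_s(t)$ over the basic terms of size at most $n$. The result that we improve reads as follows.

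\begin{thm}[{\cite[Thm.~4.2]{KG25}}]\label{thm:kg}
If a PTRS is non-overlapping and linear, then $\PSN_\ff\Longleftrightarrow\PSN_\ii$.
\end{thm}

We write $\T\preceq\T'$ if $\Pr(\len(\T)\ge n)\le\Pr(\len(\T')\ge n)$ for all $n$. In examples, we use that it suffices to check $\AST_\ii$ for terms whose arguments are normal forms (Lemma~\ref{lem:anf}).

\section{Relating the Strategies under Restricted Nesting}\label{sec:adm}

We begin with four ways in which full rewriting can gain an advantage over innermost rewriting. The system $\PP_2$ is folklore. The others are taken from \cite{KG25}, where $\PP_3$ has one additional rule.

\begin{cex}\label{cex:four}
The following PTRSs are $\AST_\ii$ but not $\AST_\ff$.
\begin{align*}
\PP_1:\quad & \sy g\to\{\tfrac34:\sy s(\sy g),\tfrac14:\sy0\},\qquad \sy f(\sy s(x))\to\sy c(\sy f(x),\sy f(x))\\
\PP_2:\quad & \sy f(\sy a)\to\sy f(\sy a),\qquad \sy a\to\sy b\\
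\PP_3:\quad & \sy f(x)\to\{\tfrac12:\sy g(x),\tfrac12:\sy h(x)\},\quad \sy g(\sy b)\to\sy f(\sy a),\quad \sy h(\sy c)\to\sy f(\sy a),\quad \sy a\to\sy b,\quad \sy a\to\sy c\\
\PP_4:\quad & \sy f(x,x)\to\sy f(\sy a,\sy a),\qquad \sy a\to\{\tfrac12:\sy b,\tfrac12:\sy c\}
\end{align*}
In $\PP_1$, the term $\sy f(\sy g)$ starts a branching process with mean offspring $\frac32$, although $\sy g$ is $\AST_\ii$ and $\sy f$ terminates on normal forms. In $\PP_2$, the innermost step destroys the looping redex. In $\PP_3$, full rewriting loops by choosing the $\sy a$-rule after the random choice has been made. In $\PP_4$, it loops by never evaluating $\sy a$. Under innermost rewriting, each round of the last two loops ends in a normal form with probability at least $\frac12$.
\end{cex}

Each of $\PP_3$ and $\PP_4$ needs two features. In $\PP_3$, a non-deterministic choice \emph{in an argument} meets a probabilistic rule. In $\PP_4$, a probabilistic rule \emph{in an argument} meets a non-left-linear rule. We therefore single out the set $I$ of defined symbols that may occur in arguments, and forbid just these combinations.

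\begin{defi}[$I$-Admissible]\label{def:adm}
For $I\subseteq\Sigma_D$, let $\TT_I$ be the set of terms in which every defined symbol that occurs strictly below a defined symbol belongs to $I$. A PTRS $\PP$ is \emph{$I$-admissible} if $I$ is closed, all right-hand sides are in $\TT_I$, and:
\begin{enumerate}[label=(A\arabic*)]
\item $\PP$ is right-linear.
\item No $I$-rule overlaps a rule of $\PP$ at a position $\pi\neq\varepsilon$.
\item If two $I$-rules overlap at the root, then $\PP$ has no probabilistic rule.
\item If some $I$-rule is probabilistic, then $\PP$ is left-linear.
\end{enumerate}
\end{defi}

In particular, the rules outside $\PP_I$ may overlap each other in any way.

\begin{thm}[From $\PSN_\ii$ to $\PSN_\ff$ on $\TT_I$]\label{thm:adm}
If $\PP$ is $I$-admissible and $t\in\TT_I$, then
\[ t\text{ is }\PSN_\ff\iff t\text{ is }\PSN_\ii,\qquad\text{and}\qquad \edh_\ff(t)=\edh_\ii(t).\]
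In particular, $\erc_\ff=\erc_\ii$.
\end{thm}

For $I=\Sigma_D$, the set $\TT_I$ contains all terms. The $\Sigma_D$-admissible PTRSs are exactly the non-overlapping linear PTRSs and the right-linear overlay systems without probabilistic rules. So Thm.~\ref{thm:adm} contains both Thm.~\ref{thm:kg} and the known result on right-linear overlay systems. It rests on the following generalization of \cite[Lemma~4.3]{KG25}.

\begin{lem}[Domination by an Innermost Tree]\label{lem:dom}
If $\PP$ is $I$-admissible, then for every $\ff$-RST $\T$ from $t\in\TT_I$ there is an $\ii$-RST $\T'$ from $t$ with $\T\preceq\T'$.
\end{lem}

\begin{proof}[Proof Sketch]
As in \cite{KG25}, we repeatedly move the contraction of an innermost redex to the root of the tree. By (A1) and (A2), the steps that it overtakes neither copy this redex nor match into it. By (A3), all branches that contract it use the same rule. By (A4), an equality between subterms that is destroyed by the early contraction can be restored by non-branching steps. The full proof is in App.~\ref{app:dom}.
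\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:adm}]
Every $\ii$-RST is an $\ff$-RST. Conversely, we have $\Pr(\len(\T)=\infty)=\lim_n\Pr(\len(\T)\ge n)$ and $\mathbb E(\len(\T))=\sum_{n\ge1}\Pr(\len(\T)\ge n)$. So neither quantity decreases when $\T$ is replaced by the tree of Lemma~\ref{lem:dom}. Finally, all basic terms are in $\TT_I$.
\end{proof}

\section{From Innermost to Full Almost-Sure Termination on All Terms}\label{sec:main}

In an arbitrary start term, every symbol may occur in an argument, so Thm.~\ref{thm:adm} would need $I=\Sigma_D$. We now show that for $\AST$, much less is required.

\begin{exa}\label{ex:run}
Consider the PTRS $\PP_{\sy{walk}}$:
\begin{gather*}
\begin{aligned}
\sy{plus}(\sy0,y)&\to y & \sy{plus}(\sy s(x),y)&\to\sy s(\sy{plus}(x,y))\\
\sy{times}(\sy0,y)&\to\sy0 & \sy{times}(\sy s(x),y)&\to\sy{plus}(y,\sy{times}(x,y))\\
\sy{minus}(x,x)&\to\sy0 & \sy{minus}(\sy s(x),\sy s(y))&\to\sy{minus}(x,y)\\
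\sy{minus}(\sy{plus}(x,y),y)&\to x\qquad & \sy{pred}(\sy s(x))&\to x\\
\sy{walk}(\sy0,y)&\to y & \sy{walk}(\sy s(x),y)&\to\sy{walk}(\sy{pred}(x),\sy s(y))
\end{aligned}\\
\sy{walk}(\sy s(x),y)\to\{\tfrac12:\sy{walk}(x,\sy{times}(y,y)),\ \tfrac12:\sy{walk}(\sy s(\sy s(x)),\sy{minus}(y,x))\}
\end{gather*}
It is neither left-linear, nor right-linear, nor an overlay system. Its non-determinism affects the result: $\sy{walk}(\sy s(\sy0),\sy0)$ can be evaluated to the normal form $\sy{walk}(\sy{pred}(\sy0),\sy s(\sy0))$ with probability~$1$, or to $\sy0$ with probability at least $\frac12$.

The system is $\AST_\ii$. The arithmetic functions are innermost terminating on normal forms. For $\sy{walk}$, count the leading $\sy s$-symbols of the normalized first argument. This number is a non-negative integer supermartingale that changes with each recursive call. It converges almost surely, so almost surely there are only finitely many calls.
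\end{exa}

\subsection{Control Slices}

We first group the defined symbols according to the recursive structure of the PTRS.

\begin{defi}[Ranking, Layer]
A \emph{ranking} for $\PP$ is a map $\rk:\Sigma_D\to\mathbb N$ with $\rk(g)\le\rk(f)$ whenever the defined symbol $g$ occurs in a right-hand side of an $\{f\}$-rule. A \emph{layer} is a non-empty set of the form $K=\rk^{-1}(m)$. The \emph{recursive calls} of $K$ are the subterm occurrences with root in $K$ in right-hand sides of $K$-rules. The layer is \emph{nested} if one recursive call lies strictly inside another, and \emph{flat} otherwise.
\end{defi}

Every constant map is a ranking. For a finite PTRS, the \emph{standard layers} are the strongly connected components of the call graph, numbered in a topological order. Next, we identify the arguments that cannot influence a recursion. The pair $(f,i)$ denotes the $i$-th \emph{argument position} of $f$.

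\begin{defi}[Passive and Control Arguments]
Let $K$ be flat. The \emph{passive} argument positions form the largest set of pairs $(f,i)$ with $f\in K$ that has the following property. If $(f,i)$ is passive, then in every rule $f(\ell_1,\dots,\ell_n)\to\mu$, the term $\ell_i$ is a variable that occurs only once in the left-hand side, and all its occurrences inside recursive calls lie in passive arguments of these calls. The other argument positions of symbols in $K$ are \emph{control} positions.

For $t=f(t_1,\dots,t_n)$ with $f\in K$, let $t^\sharp$ be the term that applies a fresh symbol $f^\sharp$ to the control arguments of $t$.
\end{defi}

The largest set exists because the property is preserved by unions. In the next definition, the $\com_m$ are fresh constructors of arity $m$.

\begin{defi}[Control Slice]
For a layer $K$, we define a set $I_K\subseteq\Sigma_D$, a PTRS $\QQ_K$ (the \emph{control slice}), and its \emph{entry terms}.
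\begin{itemize}
\item If $K$ is nested, then $I_K$ is the least closed set containing $K$, and $\QQ_K=\PP_{I_K}$. The entry terms are the terms over $I_K\cup\Sigma_C$, possibly with variables.
\item If $K$ is flat, then $I_K$ is the least closed set containing all defined symbols in control arguments of recursive calls. For a right-hand side $r$ with recursive calls $u_1,\dots,u_m$, let $\langle r\rangle=\com_m(u_1^\sharp,\dots,u_m^\sharp)$. Then
\[\QQ_K=\PP_{I_K}\cup\bigl\{\ell^\sharp\to\{p_1:\langle r_1\rangle,\dots,p_k:\langle r_k\rangle\}\bigm|\ell\to\{p_1:r_1,\dots,p_k:r_k\}\in\PP_K\bigr\}.\]
The entry terms are the terms $f^\sharp(t_1,\dots,t_n)$ with $f\in K$ and all $t_i$ over $I_K\cup\Sigma_C$, possibly with variables.
\end{itemize}
\end{defi}

In the flat case, the variables of $\langle r_j\rangle$ occur in $\ell^\sharp$ by the definition of passive arguments. In both cases, $I_K$ is closed w.r.t.\ $\QQ_K$, and the right-hand sides and entry terms of $\QQ_K$ lie in the set $\TT_{I_K}$ of $\QQ_K$. Hence, $\QQ_K$ is $I_K$-admissible iff it satisfies (A1)--(A4).

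\subsection{The Criterion}

The slice of a flat layer forgets the context around the recursive calls. The following example from \cite{KG25} shows that one property of this context matters.

\begin{cex}\label{cex:five}
Let $\PP_5$ consist of $\sy g\to\{\frac34:\sy d(\sy g),\frac14:\sy0\}$ and $\sy d(x)\to\sy c(x,x)$. It is $\AST_\ii$, and the slices of both standard layers are admissible. But $\sy d$ can copy the recursive call before it is evaluated. This gives a branching process with mean offspring $\frac32$, so $\PP_5$ is not $\AST_\ff$.
\end{cex}

\begin{defi}[Non-Copying]
The \emph{non-copying} argument positions form the largest set of pairs $(f,i)$ with $f\in\Sigma$ that has the following property. If $(f,i)$ is non-copying, $r$ is a right-hand side of a rule $f(\ell_1,\dots,\ell_n)\to\mu$, and $x$ is a variable of $\ell_i$, then $x$ occurs at most once in $r$, and the path from the root of $r$ to this occurrence uses only non-copying argument positions.
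\end{defi}

The argument positions of constructors are always non-copying. In a right-linear PTRS, all argument positions are.

\begin{defi}[Recursion-Admissible]\label{def:ra}
A PTRS is \emph{recursion-admissible} if it has a ranking such that for every layer $K$:
\begin{enumerate}[label=(R\arabic*)]
\item $\QQ_K$ is $I_K$-admissible.
\item If $K$ is flat, then the path from the root of a right-hand side to a recursive call of $K$ uses only non-copying argument positions.
\end{enumerate}
\end{defi}

For a finite PTRS with its standard layers, or with any given ranking, these conditions can be checked in polynomial time. One only needs graph reachability, two greatest fixed points on argument positions, and unification.

\begin{thm}[From $\AST_\ii$ to $\AST_\ff$]\label{thm:main}
If a PTRS $\PP$ is recursion-admissible, then
\[\PP\text{ is }\AST_\ff\iff\PP\text{ is }\AST_\ii.\]
\end{thm}

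The proof passes from $\PP$ to its slices, changes the strategy there, and then returns to $\PP$. The first and the last step are the next two lemmas, which are proved in App.~\ref{app:main}.

\begin{lem}[From the PTRS to its Slices]\label{lem:down}
If $\PP$ is $\AST_\ii$ and $K$ is a layer, then all entry terms of $\QQ_K$ are $\AST_\ii$ w.r.t.\ $\QQ_K$.
\end{lem}

\begin{lem}[From the Slices to the PTRS]\label{lem:up}
Suppose that for every layer $K$ of some ranking, (R2) holds, $\QQ_K$ is right-linear, and all entry terms of $\QQ_K$ are $\AST_\ff$ w.r.t.\ $\QQ_K$. Then $\PP$ is $\AST_\ff$.
\end{lem}

\begin{proof}[Proof Sketch]
By induction on the rank, we show that each $f\in K$ maps $\AST_\ff$ arguments to an $\AST_\ff$ term. The arguments may contain symbols that the slice does not handle. Inside the control arguments, the subterms with such roots are never copied. So almost surely they are rewritten or matched only finitely often there. Afterwards they can be replaced by a variable, and the slice simulates the rest of the recursion. Once the recursion has stopped, the induction hypothesis applies to the context that it has built.
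\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
The direction ``$\Longrightarrow$'' is trivial. If $\PP$ is $\AST_\ii$, then the entry terms of all slices are $\AST_\ii$ by Lemma~\ref{lem:down}. By (R1) and Thm.~\ref{thm:adm}, they are $\AST_\ff$. The slices are right-linear by (A1), so Lemma~\ref{lem:up} applies.
\end{proof}

\begin{cor}\label{cor:classes}
The following PTRSs are recursion-admissible and thus satisfy $\AST_\ff\Longleftrightarrow\AST_\ii$:
\begin{enumerate}[label=(\roman*)]
\item non-overlapping linear PTRSs;
\item right-linear overlay systems without probabilistic rules;
\item right-linear PTRSs with a ranking for which no argument of a recursive call contains a defined symbol. This includes all right-linear PTRSs without nested defined symbols in right-hand sides.
\end{enumerate}
\end{cor}

\begin{proof}
Right-linearity implies (R2), and (A1) for all slices. In (iii), every layer is flat and $I_K=\varnothing$, so (A2)--(A4) are vacuous. For the last sentence of (iii), and for (i) and (ii), take a constant ranking. If its layer is flat, we are in case (iii). If it is nested, then $I_K=\Sigma_D$ and $\QQ_K=\PP$, which is $\Sigma_D$-admissible in (i) and (ii).
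\end{proof}

\begin{exa}
The standard layers of $\PP_{\sy{walk}}$ are singletons and they are flat. The second arguments of $\sy{plus}$, $\sy{times}$, and $\sy{walk}$ are passive. We have $I_{\{\sy{walk}\}}=\{\sy{pred}\}$, and the slice for $\sy{walk}$ is
\begin{gather*}
\sy{pred}(\sy s(x))\to x,\qquad \sy{walk}^\sharp(\sy0)\to\com_0,\qquad \sy{walk}^\sharp(\sy s(x))\to\com_1(\sy{walk}^\sharp(\sy{pred}(x))),\\
\sy{walk}^\sharp(\sy s(x))\to\{\tfrac12:\com_1(\sy{walk}^\sharp(x)),\ \tfrac12:\com_1(\sy{walk}^\sharp(\sy s(\sy s(x))))\}.
\end{gather*}
It is $\{\sy{pred}\}$-admissible. All other slices are right-linear with $I_K=\varnothing$. Condition (R2) holds since $(\sy s,1)$ and $(\sy{plus},2)$ are non-copying. So $\PP_{\sy{walk}}$ is $\AST_\ff$.

Another instance is the running example $\mathcal R_{\mathrm{alg}}$ of \cite[Ex.~2]{KG24}, a linear PTRS with two overlapping probabilistic loop rules. It is presented there as lying outside the known classes where innermost and full $\AST$ coincide. Its standard layers are flat and all sets $I_K$ are empty, so Thm.~\ref{thm:main} covers it.
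\end{exa}

\section{Limits of the Criteria}\label{sec:limits}

Our conditions are sufficient, but they are not necessary for an individual PTRS. However, none of them is redundant.

\begin{thm}[Every Condition is Needed]\label{thm:needed}
Thm.~\ref{thm:adm} becomes false if one of (A1)--(A4) is omitted. Thm.~\ref{thm:main} becomes false if one of (A1)--(A4) or (R2) is omitted.
\end{thm}

\begin{proof}
Take $I=\{\sy g\}$ for $\PP_1$, and $I=\{\sy a\}$ for $\PP_2,\PP_3,\PP_4$. Then $\PP_j$ violates only (A$j$), and the terms $\sy f(\sy g)$, $\sy f(\sy a)$, $\sy f(\sy a)$, and $\sy f(\sy a,\sy a)$, respectively, lie in $\TT_I$ and are not $\AST_\ff$.

For Thm.~\ref{thm:main}, use the standard layers, which are all flat. The layer $K$ of $\sy f$ has $I_K=\varnothing$ in $\PP_1$ and $I_K=\{\sy a\}$ in $\PP_2,\PP_3,\PP_4$. Its slice in $\PP_j$ violates only (A$j$). The other slice is admissible and (R2) holds. Finally, $\PP_5$ violates only (R2).
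\end{proof}

Unlike Thm.~\ref{thm:kg}, the main theorem speaks only about $\AST$. This cannot be avoided.

\begin{thm}[No Extension to $\PAST$ or $\SAST$]\label{thm:nopast}
There is a finite, linear, recursion-admissible overlay system that is $\SAST_\ii$ but not $\PAST_\ff$.
\end{thm}

\begin{proof}
Consider the following PTRS over the symbols that occur in it.
\begin{align*}
\sy a&\to\{\tfrac12:\sy b(\sy a),\tfrac12:\sy0\} & \sy g(\sy b(x))&\to\sy d(\sy s(\sy f(x)))\\
\sy a&\to\{\tfrac12:\sy c(\sy a),\tfrac12:\sy0\} & \sy h(\sy c(x))&\to\sy d(\sy s(\sy f(x)))\\
\sy f(x)&\to\{\tfrac12:\sy g(x),\tfrac12:\sy h(x)\} & \sy d(\sy s(x))&\to\sy s(\sy s(\sy d(x)))
\end{align*}
Cor.~\ref{cor:classes}(iii) applies with the layers $\{\sy a\}$, $\{\sy d\}$, and $\{\sy f,\sy g,\sy h\}$. Let $w$ be a normal form with root $\sy g$ or $\sy h$. By induction on $n$, the term $(\sy d\,\sy s)^n(w)$ reaches the normal form $\sy s^{2^{n+1}-2}(\sy d^n(w))$ in $\sum_{k=1}^n(2^k-1)$ innermost steps.

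To refute $\PAST_\ff$, rewrite $\sy f(\sy a)$ at the root. Then use the first $\sy a$-rule in $\sy g(\sy a)$ and the second one in $\sy h(\sy a)$. With probability $\frac12$ we can continue to $\sy d(\sy s(\sy f(\sy a)))$, and we repeat this for the new subterm $\sy f(\sy a)$. So with probability $2^{-n-1}$ we reach $(\sy d\,\sy s)^n(w)$ with $w\in\{\sy g(\sy0),\sy h(\sy0)\}$, which we then normalize. The expected length is at least $\sum_n2^{-n-1}(2^n-1)=\infty$.

For $\SAST_\ii$, let $u$ be a normal form of size $|u|$. The innermost evaluation of $\sy f(u)$ reaches a term $(\sy d\,\sy s)^N(w)$ after $2N+1$ steps, where $w$ is a normal form with root $\sy g$ or $\sy h$ and $|w|\le|u|+1$. Here $N\le|u|$ and $\Pr(N\ge k)\le2^{-k}$, since each random choice has to agree with the next symbol of $u$. Hence $\mathbb E(2^N)\le|u|+1$. So the expected number of steps and the expected size of the normal form are both in $O(|u|)$. The same holds for $\sy g(u)$ and $\sy h(u)$, where $\Pr(N\ge k)\le2^{1-k}$, and it is obvious for $\sy d(u)$ and for constructors applied to $u$. For $\sy a$, both expectations are $2$ under every choice of rules.

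All symbols have arity at most $1$, and an innermost evaluation normalizes the argument first. So by induction on $t$, both expectations are bounded uniformly over all $\ii$-RSTs from $t$ whose leaves are normal forms. Every $\ii$-RST can be extended to such a tree, so $\edh_\ii(t)<\infty$.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is \cite{KFG24,KG25}. The idea of moving an innermost step to the root of an RST and passing to the limit is due to these papers. Lemma~\ref{lem:dom} adds the parameter $I$ and the treatment of overlapping and non-left-linear rules. For terminating non-probabilistic right-linear overlay systems, Sakai, Okamoto, and Sakabe \cite{SOS03} showed that innermost rewriting finds all normal forms. For the equivalence of termination and innermost termination of right-linear overlay systems, see Nishida \cite{Nis26}, and for runtime complexity, see Frohn and Giesl \cite{FG17}. So the equivalences in Cor.~\ref{cor:classes}(i) and (ii) are not new. The spareness criterion of \cite{KG25} permits duplication, but only for basic start terms and left-linear non-overlapping systems. Our results do not subsume it, nor Gramlich's theorem \cite{Gra95}.

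Control slices are assembled from known ingredients: usable rules and argument filters \cite{AG00}, and dependency tuples \cite{NEG13,KG23}. In the non-probabilistic dependency pair framework, one can switch to innermost rewriting for an individual sub-problem \cite{GTS05}. Kassing and Giesl showed that the analogous processor is unsound for their annotated dependency pairs \cite{KG24,KG25b}. This does not conflict with Thm.~\ref{thm:main}, which uses $\AST_\ii$ of the whole PTRS and constrains all layers. Their chain criterion for $\AST_\ff$ on all terms \cite[Thm.~13]{KG24} allows overlaps. However, it requires non-duplicating rules and does not reduce the problem to $\AST_\ii$.

The proof of Lemma~\ref{lem:up} is a computability argument in the style of Tait. This avoids minimal non-terminating sequences, which need not exist for PTRSs \cite{KG25}. That a right-linear system can consume the symbols of the start term only finitely often is also the idea behind Dershowitz's forward closures \cite{Der81}. Replacing alien subterms by variables is familiar from modularity proofs \cite{Gra95,KG25}.

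\section{Conclusion}\label{sec:concl}

To conclude $\AST_\ff$ from $\AST_\ii$, a PTRS need not be non-overlapping or linear. It suffices that its control slices are admissible and that the recursive calls of its flat layers cannot be copied. For $\PAST$, $\SAST$, and expected runtime complexity, we obtained the equivalence for $I$-admissible systems on $\TT_I$, and we showed that recursion-admissibility is not enough for $\PAST$ and $\SAST$ on all terms. We have not implemented the criteria. It would also be interesting to replace the layers of the call graph by the finer components of a dependency graph.

\appendix
\section{Missing Proofs}\label{app}

\subsection{Tools for RSTs}

RSTs and $\AST$ make sense for any relation between objects and finite multi-distributions. The first two lemmas hold in this generality.

\begin{lem}[Simulation]\label{lem:sim}
Let $\T$ be an RST and $X$ a set of its inner nodes. Suppose that each node $v$ has a \emph{shadow} $w_v$ such that, for a second probabilistic relation $\leadsto$:
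\begin{enumerate}[label=(\roman*)]
\item if $v\notin X$, then all children of $v$ have the shadow $w_v$;
\item if $v\in X$ has the children $v_1,\dots,v_k$, then $w_v\leadsto\{p_{v_1}/p_v:w_{v_1},\dots,p_{v_k}/p_v:w_{v_k}\}$.
\end{enumerate}
If the shadow of the root is $\AST$ w.r.t.\ $\leadsto$, then the random path of $\T$ almost surely visits $X$ finitely often.
\end{lem}

\begin{proof}
For each of the countably many inner nodes $v$, independently draw a child $v'$ with probability $p_{v'}/p_v$. The random path follows these draws from the root. Fix the draws at all nodes outside $X$, and consider the nodes that can still be reached. Among them, each inner node outside $X$ has just one child, which has the same shadow. Contract all these edges, where an infinite chain of contracted edges becomes a leaf. With the shadows and the branching probabilities at the nodes of $X$, the result is a $\leadsto$-RST from the shadow of the root. Its probability of an infinite path is $0$, and this is the conditional probability of visiting $X$ infinitely often. The claim follows by Fubini's theorem.
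\end{proof}

For a node $v$ and a set $X$ of inner nodes, let $\T_v^X$ be the subtree at $v$ in which everything strictly below a node of $X$ has been removed.

\begin{lem}[Restarting]\label{lem:restart}
Let $X$ and $Y$ be sets of inner nodes of $\T$. Suppose that the random path of $\T$ almost surely visits $X$ finitely often, and that for every $v$, the random path of $\T_v^X$ almost surely visits $Y$ finitely often. Then the random path of $\T$ almost surely visits $Y$ finitely often.
\end{lem}

\begin{proof}
A path that visits $X$ finitely often and $Y$ infinitely often avoids $X$ from some node $v$ on. Its tail is a path of $\T_v^X$ that visits $Y$ infinitely often. For each $v$ this has probability $0$, and there are countably many nodes.
\end{proof}

\begin{lem}\label{lem:anf}
If all terms whose arguments are normal forms are $\AST_\ii$, then all terms are $\AST_\ii$.
\end{lem}

\begin{proof}
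We use structural induction. Cut an $\ii$-RST from $f(t_1,\dots,t_n)$ at all nodes that rewrite at position $\varepsilon$. For each $i$, apply Lemma~\ref{lem:sim} to the steps in the $i$-th argument, with this argument as the shadow. It shows that the random path of the cut tree is almost surely finite. At the nodes where we have cut, all arguments are normal forms, so the assumption applies to the removed subtrees.
\end{proof}

\subsection{Proofs for Section~\ref{sec:adm}}\label{app:dom}

Let $\PP$ be $I$-admissible. First note that $\TT_I$ is closed under rewriting. Indeed, in a step from a term of $\TT_I$, all defined symbols of the substitution are in $I$. If the redex lies below a defined symbol, then the rule is an $I$-rule, and the defined symbols of its right-hand sides are in $I$. Otherwise, it suffices that the right-hand sides are in $\TT_I$.

\begin{lem}\label{lem:push}
Let $\T$ be an $\ff$-RST from $t\in\TT_I$ whose first step is not innermost. Then there is an $\ff$-RST $\T'$ from $t$ with $\T\preceq\T'$ whose first step is innermost.
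\end{lem}

\begin{proof}
The redex of the first step properly contains a redex $u$ whose proper subterms are normal forms. Let $\tau$ be its position in $t$. As $t\in\TT_I$, the root of $u$ is in $I$.

\smallskip\noindent\textbf{1. Tracking the redex.}
We define \emph{pending} nodes $v$, together with positions $\tau_v$ such that $t_v|_{\tau_v}=u$. The root is pending with position $\tau$. Let $v$ be a pending node with children $v_1,\dots,v_k$, whose step applies $\ell\to\{p_1:r_1,\dots,p_k:r_k\}$ at position $\pi$ with substitution $\sigma$. Then $\pi$ is not strictly below $\tau_v$, so there are three cases.
\begin{enumerate}[label=(\alph*)]
\item $\pi=\tau_v$. Then no proper descendant of $v$ is pending.
\item $\pi$ is parallel to $\tau_v$. Then each $v_j$ is pending with $\tau_{v_j}=\tau_v$.
\item $\pi$ is strictly above $\tau_v$. By (A2), we have $\tau_v=\pi.\alpha.\beta$, where $\ell|_\alpha$ is a variable $x$. If $x$ occurs in $r_j$, then by (A1) it occurs at a unique position $\gamma$, and $v_j$ is pending with $\tau_{v_j}=\pi.\gamma.\beta$. Otherwise, neither $v_j$ nor its descendants are pending.
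\end{enumerate}

\noindent\textbf{2. Choosing a rule.}
There is a rule $\rho$ that is applicable at the root of $u$ and is used in every instance of case (a). If $\PP$ has a probabilistic rule, this holds because only one rule is applicable there, by (A3). Otherwise, $\T$ is a single path and case (a) occurs at most once. Let $\rho$ rewrite $u$ to $\{q_1:u_1,\dots,q_h:u_h\}$.

\smallskip\noindent\textbf{3. Constructing the tree.}
For $1\le e\le h$ and pending $v$, we define an RST $\T_e(v)$ from $t_v[u_e]_{\tau_v}$. If $v$ is a leaf, it is a single node. In case (a), it is the subtree of $\T$ at $v_e$. In case (b), it begins with the same step at $\pi$ as $v$.

In case (c), it begins by applying $\rho$ at $\pi.\alpha'.\beta$ for all other positions $\alpha'$ of $x$ in $\ell$. If there is such a position, then $\PP$ is not left-linear. So $h=1$ by (A4), and these steps do not branch. Now the subterm at $\pi$ is $\ell\sigma'$, where $\sigma'(x)=\sigma(x)[u_e]_\beta$ and $\sigma'$ agrees with $\sigma$ elsewhere. We apply the rule of $v$ at $\pi$.

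In cases (b) and (c), the $j$-th result is $t_{v_j}[u_e]_{\tau_{v_j}}$ if $v_j$ is pending, and we continue with $\T_e(v_j)$. Otherwise it is $t_{v_j}$, and we continue with the subtree of $\T$ at $v_j$. Each recursive use of the definition is preceded by a step, so the trees are well defined. The tree $\T'$ applies $\rho$ at $\tau$ and continues at its $e$-th child with $\T_e(v_0)$, where $v_0$ is the root of $\T$.

\smallskip\noindent\textbf{4. Comparing the lengths.}
Draw $e$ with probability $q_e$. Then run through $\T$ with fresh independent draws, except that in case (a) we move to $v_e$. Case (a) occurs at most once on a path, and $e$ is not used before. So this path is distributed as the random path of $\T$. The same draws determine a path of $\T'$, which is distributed as the random path of $\T'$. The latter has an additional first step, and it omits at most one step of the former, namely the one of case (a). So it is at least as long, which proves $\T\preceq\T'$.
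\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
Let $\T^{(0)}=\T$. We obtain $\T^{(d+1)}$ from $\T^{(d)}$ by applying Lemma~\ref{lem:push} to the subtrees at all nodes of depth $d$ whose step is not innermost. Replacing subtrees by $\preceq$-larger ones yields a $\preceq$-larger tree, so $\T\preceq\T^{(d)}$. In $\T^{(d)}$, all steps at nodes of depth less than $d$ are innermost, and the nodes of depth at most $d$ are never changed again. So the trees converge to an $\ii$-RST $\T'$, and
\[\Pr(\len(\T')\ge n)=\Pr(\len(\T^{(n)})\ge n)\ge\Pr(\len(\T)\ge n).\qedhere\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:down}]
The terms over $I_K\cup\Sigma_C$ are closed under rewriting. On them, $\PP$ and $\QQ_K$ have the same steps, normal forms, and innermost steps. This settles the nested case.

Let $K$ be flat and let $\T$ be an $\ii$-RST of $\QQ_K$ from an entry term. We write this term as $t^\sharp$, where the passive arguments of $t$ are variables. Every term in $\T$ is built from entry terms by the symbols $\com_m$. We construct an $\ii$-RST $\T'$ of $\PP$ from $t$ in which certain nodes $v'$ \emph{represent} nodes $v$ of $\T$. For these, we maintain that the occurrences of entry terms in $t_v$ are $u_1^\sharp,\dots,u_m^\sharp$ for subterms $u_1,\dots,u_m$ at pairwise parallel positions of $t_{v'}$. The root represents the root. Let $v'$ represent $v$.
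\begin{itemize}
\item If $v$ is a leaf, then so is $v'$.
\item If $v$ rewrites an argument of $u_i^\sharp$, then $v'$ performs the same step in the corresponding control argument of $u_i$. This step is innermost.
\item If $v$ rewrites $u_i^\sharp$ at the root, then the control arguments of $u_i$ are normal forms of $\PP$. Below $v'$, we first normalize the passive arguments of $u_i$, one after the other, by innermost steps. This ends almost surely, since $\PP$ is $\AST_\ii$. Then we apply a $K$-rule from which the rule at $v$ was derived. It matches, because its passive arguments are variables that occur only once in its left-hand side. The step is innermost, and its instantiated recursive calls correspond to the new entry terms.
\end{itemize}
In the last two cases, the results of the final step represent the children of $v$. By induction on the depth of $v$, the nodes that represent $v$ have total probability $p_v$ and are at least as deep as $v$. A path of $\T'$ contains at most one representative of a node of a given depth. Hence $\T\preceq\T'$, and so $\len(\T)$ is almost surely finite.
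\end{proof}

For Lemma~\ref{lem:up}, we must be able to express that a recursive call will not be rewritten at its root anymore, although other rules may still match it. So from now on, occurrences of function symbols may be \emph{frozen}. Rewriting with $\PP$ is extended to such terms as follows.
\begin{itemize}
\item Matching ignores whether symbols are frozen, but the root of the redex must be unfrozen.
\item The function symbols of the right-hand side are unfrozen.
\item Each variable is instantiated by the subterm at its leftmost occurrence in the left-hand side, including the information which symbols are frozen.
\end{itemize}
Steps below frozen symbols are allowed. Terms without frozen symbols rewrite as usual. In the rest of the appendix, $\AST$ refers to full rewriting with this relation.

\begin{lem}\label{lem:closure}
\begin{enumerate}[label=(\roman*)]
\item Subterms and reducts of $\AST$ terms are $\AST$.
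\item If $t_1,\dots,t_n$ are $\AST$ and $c$ is a constructor (possibly $\com_n$) or a frozen symbol, then $c(t_1,\dots,t_n)$ is $\AST$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), an RST from a subterm can be placed into its context, and a reduct is reached with positive probability. For (ii), every step takes place in an argument. For each $i$, apply Lemma~\ref{lem:sim} to the steps in the $i$-th argument, with this argument as the shadow. (Without frozen symbols, this is the parallel execution lemma of \cite{KG25}.)
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:up}]
We prove the following claim for all $f\in\Sigma_D$ by induction on $\rk(f)$:
\begin{quote}
If $t_1,\dots,t_n$ are $\AST$, then so is $f(t_1,\dots,t_n)$ with $f$ unfrozen.
\end{quote}
With Lemma~\ref{lem:closure}(ii), structural induction then shows that all terms are $\AST$.

Let $K$ be the layer of $f$. We call a symbol \emph{lower} if it is a constructor or has a smaller rank than $f$. By the induction hypothesis and Lemma~\ref{lem:closure}(ii), we have:
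\begin{equation}\label{eq:star}
\text{Applying a lower or frozen symbol to $\AST$ terms yields an $\AST$ term.}
\end{equation}
Let $\T$ be an RST from $f(t_1,\dots,t_n)$. We show that its random path is almost surely finite.

\smallskip\noindent\textbf{1. Calls.}
If $K$ is nested, then the only \emph{call} at a node $v$ is $t_v$ itself, and its \emph{control part} is the whole term.

If $K$ is flat, then we \emph{mark} the root symbol of the start term. A step at a marked symbol marks the roots of the recursive calls of the right-hand side, and no other step creates marks. Marks are ignored for matching, and they are inherited through variables in the same way as freezing. The \emph{calls} at $v$ are the subterm occurrences of $t_v$ with a marked root. The \emph{control part} of a call consists of its control arguments. We claim that in the flat case:
\begin{enumerate}[label=(C\arabic*)]
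\item All symbols strictly above a mark are lower, and the path to a mark uses only non-copying argument positions. In particular, the calls are pairwise parallel and their arguments contain no marks.
\item A step outside all calls may delete calls, but it does not change, create, or copy any.
\item Every subterm without marks is $\AST$.
\end{enumerate}
At the root of $\T$, (C1) is trivial and (C3) follows from Lemma~\ref{lem:closure}(i). Now consider a step from a term that satisfies (C1) and (C3).

If the redex contains no mark, then the marks and the symbols above them are unaffected, so (C1) and (C2) hold. One maximal subterm without marks is replaced by a reduct, so (C3) follows from Lemma~\ref{lem:closure}(i).

If the root of the redex is marked, then the substitution contains no marks. So (C1) is preserved by flatness and (R2).

Otherwise, the root $g$ of the redex is strictly above a mark. Then $g$ is lower, and so are all symbols in the right-hand sides of the applied rule $g(\ell_1,\dots,\ell_m)\to\mu$. A call inside the redex can only survive if it lies at or below the leftmost occurrence of a variable $x$, say in $\ell_i$. By (C1), $(g,i)$ is non-copying. So $x$ occurs at most once in each right-hand side, and only below non-copying positions. This gives (C1) and (C2).

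It remains to check (C3) in the last two cases. Consider a subterm without marks after the step. If it is parallel to the redex or lies inside the substitution, then it was present before. Otherwise, its root is an unmarked symbol of the right-hand side or a symbol above the redex, and hence it is lower. So (C3) follows from \eqref{eq:star} by induction on the size of the subterm.

\smallskip\noindent\textbf{2. Aliens are used finitely often.}
From here on we treat flat and nested layers together. An \emph{alien} is a maximal subterm occurrence with root in $\Sigma_D\setminus I_K$, frozen or not, in the control part of a call. A \emph{control step} is a step at a marked symbol, or a step in the control part of a call that is outside all aliens. We distinguish four kinds of steps:
\begin{enumerate}[label=(S\arabic*)]
\item steps at or below the root of an alien;
\item control steps where a function symbol of the left-hand side matches the root of an alien;
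\item all other control steps;
\item steps outside all calls or in passive arguments of calls (these exist only if $K$ is flat).
\end{enumerate}

After a step of kind (S2), (S3), or (S4), the aliens are copies of pairwise parallel subterm occurrences of the previous aliens. For (S4), this follows from (C2). A control step at an unmarked symbol applies an $I_K$-rule. This rule is right-linear, and its right-hand sides contain no symbol of $\Sigma_D\setminus I_K$. A step at a marked symbol applies a $K$-rule. The control arguments of its recursive calls contain no symbol of $\Sigma_D\setminus I_K$ either. Their variables occur only in control arguments of the left-hand side. Moreover, each variable occurs at most once in all these control arguments of one right-hand side together, since $\QQ_K$ is right-linear. This proves the assertion. For (S1), the same assertion holds once the rewritten alien has been replaced by its reduct.

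We apply Lemma~\ref{lem:sim} to the steps of kind (S1), with the initial shadow $\com_n(t_1,\dots,t_n)$. This term is $\AST$ by Lemma~\ref{lem:closure}(ii). By the previous paragraph, we can maintain along every path an assignment of the current aliens to identical subterms at pairwise parallel positions of the shadow. A step of kind (S1) is repeated in the assigned subterm, and all other steps leave the shadow unchanged. Hence, almost surely there are only finitely many steps of kind (S1).

The total size of the aliens does not grow in steps of kind (S2), (S3), or (S4). It decreases in steps of kind (S2), because the matched root of an alien is not inherited. So almost surely there are also only finitely many steps of kind (S2).

\smallskip\noindent\textbf{3. There are finitely many control steps.}
Let $X$ be the set of nodes with steps of kind (S1) or (S2), and fix a node $v$. We show that the random path of $\T_v^X$ almost surely has only finitely many steps of kind (S3).

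Fix a variable $z$. For a term $u$, let $[u]$ result from unfreezing all symbols and replacing all maximal subterms with root in $\Sigma_D\setminus I_K$ by $z$. For a call $u$, let $\widehat u=[u]$ if $K$ is nested. If $K$ is flat and $u$ has the root $g$ and the control arguments $u_1,\dots,u_k$, let $\widehat u=g^\sharp([u_1],\dots,[u_k])$. In both cases, $\widehat u$ is an entry term. The shadow of $v$ applies $\com_m$ to the terms $\widehat u$ for the $m$ calls $u$ at $v$. It is $\AST_\ff$ w.r.t.\ $\QQ_K$ by assumption and by Lemma~\ref{lem:closure}(ii) for $\QQ_K$.

We maintain that the terms $\widehat u$ for the current calls occur at pairwise parallel positions of the shadow. A step of kind (S4) may delete calls, but it creates none and changes no $\widehat u$. So we leave the shadow unchanged.

Now consider a step of kind (S3) in a call $u$, with left-hand side $\ell$ and substitution $\sigma$. Let $\sigma'(x)=[\sigma(x)]$. All occurrences of $x$ in $\ell$ match subterms that are equal up to freezing, so $[\cdot]$ maps each of them to $\sigma'(x)$. Moreover, no function symbol of $\ell$ is matched inside an alien. So if the step is at an unmarked symbol, then $\widehat u$ has the subterm $\ell\sigma'$ at the corresponding position, and $[r\sigma]=r\sigma'$ for all right-hand sides $r$ of the applied $I_K$-rule. If the step is at a marked symbol, then $\widehat u=\ell^\sharp\sigma'$, and each recursive call $u'$ of the rule yields a new call with $\widehat{u'\sigma}=(u')^\sharp\sigma'$. In either case, one step of $\QQ_K$ in the shadow, with the same probabilities, restores the invariant.

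So Lemma~\ref{lem:sim} proves the assertion on $\T_v^X$. By Step~2 and Lemma~\ref{lem:restart}, the random path of $\T$ almost surely has only finitely many steps of kinds (S1)--(S3). If $K$ is nested, then there are no other steps and we are done.

\smallskip\noindent\textbf{4. The remaining steps.}
Let $K$ be flat, and let $X'$ be the set of nodes that rewrite at a marked symbol. These are control steps, so $X'$ is almost surely visited finitely often. Fix a node $v$, and freeze all marked symbols in all terms of $\T_v^{X'}$. The result is again an RST, because no step of this tree rewrites at a mark or creates one, and marks are inherited in the same way as freezing. By (C1), its start term is built from subterms without marks by applying lower and frozen symbols. By (C3) and \eqref{eq:star}, this term is $\AST$. So the random path of $\T_v^{X'}$ is almost surely finite. Lemma~\ref{lem:restart}, with $Y$ the set of all inner nodes, now shows that the random path of $\T$ is almost surely finite.
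\end{proof}

\end{document}
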